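# FULL STABILITY WITHOUT PROX-REGULARITY OR A CONSTRAINT QUALIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Full stability of a local solution to a finite-dimensional parameterized optimization problem is characterized by point-based second-order conditions, for an arbitrary proper, lower semicontinuous objective. The conditions have the form found by Levy, Poliquin and Rockafellar, but they are imposed on a Hessian built from proximal subgradients of a fixed level together with the function values. Prox-regularity, subdifferential continuity and the basic constraint qualification are not assumed. When these three hypotheses hold, the new Hessian reduces to the old one, and without them the old one cannot decide stability. Full stability is also shown not to imply the constraint qualification, which answers a question of Benko and Rockafellar.

**Keywords:** Parameterized optimization, full stability, coderivative Hessians, proximal subgradients, constraint qualifications, piecewise linear functions.

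## 1. Introduction

Let $f:\mathbb R^n\times\mathbb R^d\to\overline{\mathbb R}$ be proper and lower semicontinuous (lsc), with constraints represented by infinite values. We study the problems

$$\mathcal P(u,v)\qquad \text{minimize } f(x,u)-\langle v,x\rangle \text{ over } x\in\mathbb R^n$$

for $(u,v)$ near a given pair $(\bar u,\bar v)$. Fix a point $\bar x$ at which $\bar\alpha=f(\bar x,\bar u)$ is finite, and for $\delta>0$ put

$$m_\delta(u,v)=\inf_{|x-\bar x|\le\delta}\{f(x,u)-\langle v,x\rangle\},\qquad M_\delta(u,v)=\operatorname*{argmin}_{|x-\bar x|\le\delta}\{f(x,u)-\langle v,x\rangle\}.$$

An argmin is taken to be empty when the infimum is $\infty$.

**Definition 1.1** (full stability [1]). *The point $\bar x$ is fully stable if, for some $\delta>0$, one has $M_\delta(\bar u,\bar v)=\{\bar x\}$, and on a neighborhood of $(\bar u,\bar v)$ the mapping $M_\delta$ is single-valued and both $M_\delta$ and $m_\delta$ are Lipschitz continuous.*

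Levy, Poliquin and Rockafellar [1; Theorem 2.3] characterized this property by two conditions on the coderivative of the partial subgradient mapping $\partial_xf$, extending the theorem on tilt stability in [2]. They made three assumptions: prox-regularity in $x$ uniformly in $u$, continuity of $f$ along the graph of $\partial_xf$, and a constraint qualification.

Quite elementary stable problems fall outside these assumptions. With the origin as reference point, consider

$$f(x,u)=\max\{\min\{|x|,|u|\},\,|x|/2\}. \tag{1.1}$$

Here $M_\delta=0$ and $m_\delta=0$ for $|v|<1/2$. Yet $f(\cdot,u)$ is constant where $|u|<|x|<2|u|$, and this destroys both prox-regularity and the positive definiteness required in [1]. Another example is

$$f(x,u)=x \ \text{ if } x\ge0 \text{ and } ux\le 0,\qquad f(x,u)=\infty \ \text{ otherwise}. \tag{1.2}$$

It too is fully stable, although the feasible set collapses to a point as soon as $u>0$.

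The theory has since been developed for structured constraints, for Hölderian stability and for infinite dimensions by Mordukhovich, Nghia, Rockafellar and Sarabi [3], [4], [5]. Their coderivative criteria work within the same three assumptions. Gfrerer [6] removed subdifferential continuity in the case of tilt stability. Benko and Rockafellar [7] avoided it for full stability, keeping the constraint qualification and prox-regularity jointly in $(x,u)$. They asked whether the constraint qualification might follow from full stability. Drusvyatskiy and Lewis [8] related tilt stability to uniform quadratic growth and observed that it does not entail prox-regularity.

We remove all three assumptions together by making two changes in the set whose normals define the Hessian. First, we keep only those subgradients that support $f(\cdot,u)$ with a fixed quadratic error on a fixed ball. Second, we add the value $f(x,u)$ as a coordinate. The resulting set need not be closed, so the usual coderivative criterion for Lipschitzian behavior is not available at the outset. It turns out that the second of the two coderivative conditions itself forces local closedness, and thereby does the work of the constraint qualification.

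Several of the tools are known. Proximal subgradients of a fixed level and their relation to proximal mappings come from Rockafellar [9] and Wang and Wang [10]. Moreau envelopes are used for second-order tests in [11] and [12], and limits that keep track of function values are central in [6]. The reduction of positive definiteness to eigenvalues goes back to [1; Lemma 4.4]. Single-valuedness will be obtained from monotonicity by the argument of Kenderov [13].

## 2. Main Results

Our terminology is that of [14]. A vector $\zeta$ is a *regular normal* to a set $D$ at $w\in D$ if $\langle\zeta,w_1-w\rangle\le o(|w_1-w|)$ for $w_1\in D$. The cone $N_D(w)$ consists of the limits of regular normals at points of $D$ tending to $w$. The set $D$ need not be closed. The *coderivative* of a mapping $S$ is given by

$$D^*S(z|w)(w')=\{z'\mid (z',-w')\in N_{\operatorname{gph}S}(z,w)\}.$$

General and horizon subgradients are denoted by $\partial$ and $\partial^\infty$, closed balls by $\mathbb B(x,\rho)$, and the indicator of $C$ by $\iota_C$.

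We recall the hypotheses of [1] for comparison. The *basic constraint qualification* is

$$\mathcal Q:\qquad (0,y)\in\partial^\infty f(\bar x,\bar u)\ \Longrightarrow\ y=0 .$$

For $\varepsilon>0$, let $T_\varepsilon$ be the mapping whose graph consists of the $(x,u,v)\in\operatorname{gph}\partial_xf$ with $f(x,u)\le\bar\alpha+\varepsilon$. Consider the inequality

$$f(\xi,u)\ge f(x,u)+\langle v,\xi-x\rangle-\tfrac r2|\xi-x|^2\quad\text{for all }\xi\in\mathbb B(\bar x,\rho). \tag{2.1}$$

We call $f$ *parametrically prox-regular* if $\bar v\in\partial_xf(\bar x,\bar u)$ and, for some $r,\rho,\varepsilon>0$, (2.1) holds at all points of $\operatorname{gph}T_\varepsilon$ near $(\bar x,\bar u,\bar v)$. It is *continuously* so if also $f(x,u)\to\bar\alpha$ as $(x,u,v)\to(\bar x,\bar u,\bar v)$ in $\operatorname{gph}\partial_xf$.

Instead of assuming (2.1), we use it to select subgradients.

**Definition 2.1** (level Hessian). *A pair of positive numbers $(r,\rho)$ is admissible if (2.1) holds at $(x,u,v)=(\bar x,\bar u,\bar v)$ with some $r_0<r$ in place of $r$. For such a pair, let*

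$$G=\{(x,u,v)\mid x\in\mathbb B(\bar x,\rho),\ f(x,u)<\infty,\ \text{(2.1) holds}\},$$

$$\Gamma=\{(x,u,v,f(x,u))\mid (x,u,v)\in G\}.$$

*The level Hessian is the mapping $H:\mathbb R^n\rightrightarrows\mathbb R^n\times\mathbb R^d$ given by*

$$H(v')=\{(x',u')\mid (x',u',-v',0)\in N_\Gamma(\bar x,\bar u,\bar v,\bar\alpha)\}.$$

Admissible pairs exist exactly when $\bar v$ is a proximal subgradient of $f(\cdot,\bar u)$ at $\bar x$. This is a necessary condition for local optimality. Indeed, at a local minimizer every $r>0$ is admissible when $\rho$ is small.

**Theorem 2.2** (full stability). *Let $f$ be proper and lsc, let $\bar v$ be a proximal subgradient of $f(\cdot,\bar u)$ at $\bar x$, and let $H$ be the level Hessian for any admissible pair $(r,\rho)$. Then $\bar x$ is fully stable if and only if*

(a) $(x',u')\in H(v'),\ v'\ne0\ \Longrightarrow\ \langle x',v'\rangle>0$,

(b) $(0,u')\in H(0)\ \Longrightarrow\ u'=0$.

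*These two conditions are together equivalent to*

(c) $(\lambda v',u')\in H(v'),\ -r\le\lambda\le0\ \Longrightarrow\ (u',v')=(0,0)$.

*When they hold, $H$ does not depend on the admissible pair. Moreover, for $\delta$ as in Definition 1.1, the set $G$ coincides near $(\bar x,\bar u,\bar v)$ with $\{(x,u,v)\mid x=M_\delta(u,v)\}$, and*

$$(\operatorname{lip}M_\delta)(\bar u,\bar v)=\max\{|(u',v')|\ \mid\ (x',u')\in H(v'),\ |x'|\le1\}. \tag{2.2}$$

This theorem and the next four statements are proved in §5. The first of them identifies $H$ in familiar settings.

**Corollary 2.3** (prox-regular case). *Let $f$ be parametrically prox-regular with constants $r_0,\rho,\varepsilon$, and take $r>r_0$.*

(i) *If $\mathcal Q$ holds, then $H=D^*T_\varepsilon(\bar x,\bar u|\bar v)$. If the prox-regularity is also continuous, then $H=D^*(\partial_xf)(\bar x,\bar u|\bar v)$.*

(ii) *If $f=f_0+\iota_C$ with $f_0$ of class $\mathcal C^1$ and $C\subset\mathbb R^n\times\mathbb R^d$ closed, then $H=D^*(\partial_xf)(\bar x,\bar u|\bar v)$, whether or not $\mathcal Q$ holds.*

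*In each case, conditions* (a) *and* (b) *on the indicated coderivative characterize full stability.*

Part (i) recovers the criterion of [1]. Part (ii) says that for a smooth objective over an arbitrary closed constraint set, $\mathcal Q$ can simply be deleted from the hypotheses of that criterion.

For general objectives this deletion is impossible. The functions $x^2$ and $x^2+|u|^{1/2}$ have the same $\partial_xf$ and the same $G$, but only the first has a Lipschitz continuous optimal value. This is the reason for the last coordinate of $\Gamma$. The next result shows that, once the graph of $\partial_xf$ is replaced by its closure, the optimal value is the only obstacle.

**Theorem 2.4** (stability of the solution alone). *Let $f$ be continuously parametrically prox-regular. Let $\bar H$ be the coderivative at $(\bar x,\bar u)$ for $\bar v$ of the mapping whose graph is $\operatorname{cl}\operatorname{gph}\partial_xf$. Then $\bar H$ satisfies* (a) *and* (b) *if and only if, for some $\delta>0$, the mapping $M_\delta$ is single-valued and Lipschitz continuous around $(\bar u,\bar v)$ with $M_\delta(\bar u,\bar v)=\bar x$.*

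Outside the prox-regular case, computing $H$ requires knowing where (2.1) holds, and that can be hard. There is, however, an explicit answer for a class that includes linear complementarity constraints, cardinality constraints and $\ell_0$ penalties.

Suppose $f=f_0+g$, where $f_0$ is of class $\mathcal C^2$ and $g$ is proper with $\operatorname{epi}g$ a finite union of convex polyhedra. The function $g$ need not be convex, nor continuous on its domain. Let $dg$ be the function whose epigraph is the tangent cone to $\operatorname{epi}g$ at $(\bar x,\bar u,g(\bar x,\bar u))$, and set

$$\ell(x,u)=dg(x,u)+\langle\nabla_xf_0(\bar x,\bar u)-\bar v,x\rangle,\qquad p(u)=\inf_x\ell(x,u),\qquad K(u)=\operatorname*{argmin}_x\ell(x,u).$$

**Theorem 2.5** (piecewise linear case). *For $f=f_0+g$ as just described, $\bar x$ is fully stable if and only if*

(i) *$p$ is finite and Lipschitz continuous on $\mathbb R^d$, and $K$ has nonempty convex values and is Lipschitz continuous on $\mathbb R^d$ in the Hausdorff distance;*

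(ii) *$\langle w,\nabla^2_{xx}f_0(\bar x,\bar u)w\rangle>0$ for every $u\in\mathbb R^d$ and every nonzero $w\in K(u)-K(u)$.*

When $g$ is the indicator of a convex polyhedron not depending on $u$ and $\bar x$ is stationary, $K$ is the critical cone and (ii) is the classical strong second-order condition; cf. [2], [3].

We turn to the question of Benko and Rockafellar. For the composite format $f_0(x)+g(F(x)+u)$ with $g$ convex and $f_0,F$ of class $\mathcal C^2$, a positive answer due to Mordukhovich and Sarabi is quoted in [7]. It extends to all regular functions, but fails in general.

**Proposition 2.6** (status of the constraint qualification). *If $f$ is subdifferentially regular at $(\bar x,\bar u)$, full stability implies $\mathcal Q$. In general it does not, even when $f$ is continuously prox-regular, jointly in $(x,u)$, for every subgradient $(\bar v,y)\in\partial f(\bar x,\bar u)$.*

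Finally, some change of Hessian is unavoidable in Theorem 2.2.

**Example 2.7** (need for a different Hessian). *There are two semialgebraic functions, both satisfying $\mathcal Q$ and having a strict minimum at $\bar x$, with the same coderivative $D^*(\partial_xf)(\bar x,\bar u|\bar v)$, such that $\bar x$ is fully stable for exactly one of them.*

**Detail.** Let $C=\{x\in\mathbb R^2\mid x_2(x_2-x_1^4)=0\}$ and $\bar x=\bar v=0$. For $c\in\{0,1\}$, take $f(x,u)=x_1^2+cx_2+\iota_C(x)$. Since $u$ is absent, $\mathcal Q$ holds. The subgradient graph is the union of the smooth surfaces

$$\{(t,0,2t,s)\}\quad\text{and}\quad\{(t,t^4,2t-4t^3(s-c),s)\},\qquad (t,s)\in\mathbb R^2 .$$

The first is a plane, and it is the tangent plane to the second at the origin. A regular normal to the union is normal to each surface through its base point, and the surfaces are disjoint where $t\neq 0$. Hence the normal cone at the origin is the orthogonal complement of that plane, for both values of $c$.

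For $c=1$ and small $v$, the unique minimizer is $(v_1/2,0)$, so $\bar x$ is fully stable. For $c=0$ and $v=(v_1,0)$ with $v_1\ne0$ small, there is one minimizer on each branch of $C$. $\square$

## 3. Proximal Mappings Without the Constraint Qualification

Replacing $f$ by $f(\bar x+x,\bar u+u)-\bar\alpha-\langle\bar v,x\rangle$ affects neither full stability nor $H$, nor any hypothesis above. From now on we therefore take $(\bar x,\bar u,\bar v,\bar\alpha)=0$. In §3 and §4 an admissible pair $(r,\rho)$ is fixed.

We use the following facts.

**(F1)** [14; 9.13]. An lsc function that is finite at a point is Lipschitz continuous around it if and only if it has no nonzero horizon subgradient there.

**(F2)** (Mordukhovich criterion [14; 9.40]). Suppose $\operatorname{gph}S$ is locally closed at $(\bar z,\bar w)\in\operatorname{gph}S$. Then $D^*S(\bar z|\bar w)(0)=\{0\}$ if and only if $S$ has the *Aubin property*: for some $\kappa$ and some neighborhood $W$ of $\bar w$,

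$$S(z_1)\cap W\subset S(z)+\mathbb B(0,\kappa|z_1-z|)\quad\text{for } z,z_1 \text{ near }\bar z .$$

The infimum of such $\kappa$ is $\max\{|z'|\mid z'\in D^*S(\bar z|\bar w)(w'),\ |w'|\le1\}$.

**(F3)** [14; 9.62]. If $S$ is single-valued and Lipschitz continuous around $\bar z$, every element of $D^*S(\bar z)(w')$ has the form $A^*w'$, where $A$ is a convex combination of limits of Jacobians $\nabla S(z)$ as $z\to\bar z$.

**(F4)** [14; 6.42]. If $D_1,D_2$ are locally closed at a common point $w$ and $N_{D_1}(w)\cap -N_{D_2}(w)=\{0\}$, then $N_{D_1\cap D_2}(w)\subset N_{D_1}(w)+N_{D_2}(w)$.

Define the localized Moreau envelope and proximal mapping by

$$e(u,z)=\inf_{|x|\le\rho}\{f(x,u)+\tfrac r2|x-z|^2\},\qquad P(u,z)=\operatorname*{argmin}_{|x|\le\rho}\{f(x,u)+\tfrac r2|x-z|^2\}.$$

By compactness of the ball, $e$ is lsc and never $-\infty$, and $P$ is nonempty wherever $e$ is finite. Admissibility gives $e(0,0)=0$ and $P(0,0)=\{0\}$. Expanding the square shows that

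$$x\in P(u,z)\iff (x,u,r(z-x))\in G. \tag{3.1}$$

Thus the linear substitution $v=r(z-x)$ identifies $\Gamma$ with

$$\Lambda=\{(u,z,x,f(x,u))\mid x\in P(u,z)\},$$

and

$$(x',u')\in H(v')\iff (u',-rv',x'+rv',0)\in N_\Lambda(0). \tag{3.2}$$

**Lemma 3.1** (elementary properties).

(i) *If $(u^\nu,z^\nu)\to0$, $\limsup e(u^\nu,z^\nu)\le0$ and $x^\nu\in P(u^\nu,z^\nu)$, then $x^\nu\to0$ and $f(x^\nu,u^\nu)\to0$.*

(ii) *Suppose $e$ is finite and continuous at $(u,z)$. If $(u^\nu,z^\nu,x^\nu)\to(u,z,x)$ with $x^\nu\in P(u^\nu,z^\nu)$, then $x\in P(u,z)$ and $f(x^\nu,u^\nu)\to f(x,u)$.*

(iii) *If $P(u,\cdot)$ is nonempty-valued and Lipschitz continuous in the Hausdorff distance on an open set, it is single-valued there.*

**Proof.** In (i), lower semicontinuity gives $f(x,0)+\frac r2|x|^2\le0$ for every cluster point $x$ of $\{x^\nu\}$, so $x=0$. In (ii) it gives $f(x,u)+\frac r2|x-z|^2\le e(u,z)$, so $x\in P(u,z)$. In both cases the convergence of values follows from

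$$f(x^\nu,u^\nu)=e(u^\nu,z^\nu)-\tfrac r2|x^\nu-z^\nu|^2,$$

using in (i) that $e$ is lsc.

For (iii), adding the inequalities that express minimality at two points shows that $P(u,\cdot)$ is monotone. Let $x_1,x_2\in P(u,z)$. For small $t>0$ choose $\xi_t\in P(u,z+t(x_1-x_2))$ with $\xi_t\to x_2$ as $t\searrow 0$. Monotonicity gives $\langle \xi_t-x_1,x_1-x_2\rangle\ge0$, and in the limit $x_1=x_2$. $\square$

The next proposition takes the place of the constraint qualification.

**Proposition 3.2** (automatic closedness). *If $H$ satisfies* (b), *then $e$ is Lipschitz continuous around the origin and $\Lambda$ is locally closed there.*

**Proof.** Let $(y,\eta)\in\partial^\infty e(0,0)$. There are points $(u^\nu,z^\nu)\to0$ with $e(u^\nu,z^\nu)\to0$, regular subgradients $(y^\nu,\eta^\nu)$ of $e$ at these points, and scalars $t^\nu\searrow0$ with $t^\nu(y^\nu,\eta^\nu)\to(y,\eta)$.

Choose $x^\nu\in P(u^\nu,z^\nu)$, and set $\alpha^\nu=f(x^\nu,u^\nu)$ and $v^\nu=r(z^\nu-x^\nu)$. All three tend to $0$ by Lemma 3.1(i). The smooth function $z\mapsto\alpha^\nu+\frac r2|x^\nu-z|^2$ majorizes $e(u^\nu,\cdot)$ with equality at $z^\nu$. Hence $\eta^\nu=v^\nu$, and so $\eta=0$.

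On $\Lambda$ we have $e(u,z)=\alpha+\frac r2|x-z|^2$. The right side is a smooth function of $(u,z,x,\alpha)$, with gradient $(0,v^\nu,-v^\nu,1)$ at $(u^\nu,z^\nu,x^\nu,\alpha^\nu)$. The subgradient inequality for $e$ therefore shows that

$$(y^\nu,v^\nu,0,0)-(0,v^\nu,-v^\nu,1)=(y^\nu,0,v^\nu,-1)$$

is a regular normal to $\Lambda$ at that point. Multiplying by $t^\nu$ and passing to the limit gives $(y,0,0,0)\in N_\Lambda(0)$. By (3.2) this means $(0,y)\in H(0)$, so $y=0$.

Now (F1) gives the Lipschitz continuity of $e$, and Lemma 3.1(ii) gives the local closedness of $\Lambda$. $\square$

**Proposition 3.3** (single-valued proximal mapping). *Suppose that $(-rv',u')\in H(v')$ only for $(u',v')=(0,0)$. Then around the origin $P$ is single-valued, and $P$ and $e$ are Lipschitz continuous.*

**Proof.** The hypothesis includes (b), so Proposition 3.2 applies. By (3.2), the hypothesis also says that $N_\Lambda(0)$ contains no nonzero vector of the form $(u',z',0,0)$. By (F2), the mapping $(u,z)\mapsto\{(x,\alpha)\mid(u,z,x,\alpha)\in\Lambda\}$ has the Aubin property at the origin.

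Since $e$ is continuous there, Lemma 3.1(i) shows that the whole image of $(u,z)$ lies in the neighborhood $W$ of that property when $(u,z)$ is small. Thus $P$ is nonempty-valued and Lipschitz continuous in the Hausdorff distance near the origin. Apply Lemma 3.1(iii). $\square$

For Theorem 2.4 we need a version in which $e$ may be discontinuous arbitrarily near the origin. Let $\bar P$ be the mapping whose graph is $\operatorname{cl}\operatorname{gph}P$.

**Proposition 3.4** (closedness through category). *Suppose that $f(x,u)\to0$ as $(x,u,v)\to0$ in $G$, and that $\bar P$ has the Aubin property at $(0,0)$ for $0$. Then $P$ is single-valued and Lipschitz continuous around the origin.*

**Proof.** Since $f$ is lsc, the first hypothesis implies $\limsup f(x,u)\le0$ as $(x,u,v)\to0$ in $\operatorname{cl}G$. The Aubin property provides points of $\bar P(u,z)$ tending to $0$ with $(u,z)$. Using them in the definition of $e$, we get $\limsup e(u,z)\le0$ as $(u,z)\to0$.

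By Lemma 3.1(i), the sets $P(u,z)$ shrink to $\{0\}$ as $(u,z)\to0$, and hence so do the sets $\bar P(u,z)$. Consequently there are open balls $U$ and $Z$ around the origin such that, on $U\times Z$, the function $e$ is finite and $\bar P$ is Lipschitz continuous in the Hausdorff distance.

For each $z\in Z$ the finite lsc function $e(\cdot,z)$ is continuous at the points of a dense $G_\delta$ subset of $U$. Intersect these subsets over a countable dense set of $z$. By Baire's theorem the intersection $U_0$ is dense in $U$. The functions $e(u,\cdot)$, $u\in U$, share a Lipschitz constant on $Z$, being infima of functions that do. It follows that $e$ is continuous at every point of $U_0\times Z$.

For $u\in U_0$, Lemma 3.1(ii) now gives $\bar P(u,\cdot)=P(u,\cdot)$ on $Z$, and Lemma 3.1(iii) makes this mapping single-valued. The diameter of $\bar P(u,z)$ is continuous and vanishes on a dense set, so it vanishes throughout $U\times Z$. Since $\emptyset\ne P(u,z)\subset\bar P(u,z)$, the two mappings agree there. $\square$

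## 4. Coderivative Analysis of the Level Graph

Along with $H$ we use the mapping that ignores function values,

$$H_0(v')=\{(x',u')\mid(x',u',-v')\in N_G(0)\}.$$

**Lemma 4.1** (dropping the value coordinate). *One has $H=H_0$ if $e$ is Lipschitz continuous around the origin. The same holds if $f=f_0+\iota_C$ with $f_0$ of class $\mathcal C^1$.*

**Proof.** In the first case $G$ is locally closed by Lemma 3.1(ii). By (3.1), near the origin

$$\Gamma=(G\times\mathbb R)\cap\operatorname{gph}h,\qquad h(x,u,v)=e(u,x+v/r)-|v|^2/2r,$$

and $h$ is Lipschitz continuous. If $\zeta$ is a regular normal to $G$, then $(\zeta,0)$ is a regular normal to $\Gamma$ at the corresponding point. Continuity of $h$ then gives $H_0(v')\subset H(v')$.

Conversely, by (F2) the only normal to $\operatorname{gph}h$ with last component $0$ is the zero vector. So (F4) applies, and it shows that $(\zeta,0)\in N_\Gamma(0)$ implies $\zeta\in N_G(0)$.

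In the second case, the $\mathcal C^1$ change of coordinates $\alpha\mapsto\alpha-f_0(x,u)$ carries $\Gamma$ onto $G\times\{0\}$. It leaves unchanged the normals with last component $0$. $\square$

**Lemma 4.2** (monotone inversion). *Let $F:\mathbb R^d\times\mathbb R^n\to\mathbb R^n$ be Lipschitz continuous near the origin, with $F(0,0)=0$. Suppose $F(u,\cdot)$ is strongly monotone there with a constant $\sigma>0$ independent of $u$. Then there is a Lipschitz continuous mapping $Y$, defined near the origin, with $Y(0,0)=0$ and $F(u,Y(u,b))=b$.*

**Proof.** On a small closed ball around $0$, the variational inequality for the strongly monotone Lipschitz mapping $F(u,\cdot)-b$ has a unique solution $Y(u,b)$. Adding the inequalities for two solutions gives

$$\sigma|Y(u,b)-Y(u_1,b_1)|\le|b-b_1|+L|u-u_1|,$$

where $L$ is a Lipschitz constant for $F$. Since $Y(0,0)=0$, the solution is interior for small $(u,b)$ and then solves the equation. $\square$

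**Proposition 4.3** (from the proximal mapping to solutions). *Let $P$ be single-valued and Lipschitz continuous around the origin, and suppose that*

$$(\lambda v',u')\in H_0(v'),\ -r<\lambda\le0\ \Longrightarrow\ v'=0. \tag{4.1}$$

*Then for all small $\delta>0$, the mapping $M_\delta$ is single-valued and Lipschitz continuous around the origin, with $M_\delta(0,0)=0$. If $e$ is Lipschitz continuous around the origin, so is $m_\delta$.*

**Proof.** Put $V(u,z)=r(z-P(u,z))$. Testing the definition of $e(u,z_1)$ with $P(u,z)$ gives

$$e(u,z_1)\le e(u,z)+\langle V(u,z),z_1-z\rangle+\tfrac r2|z_1-z|^2 .$$

Exchanging $z$ and $z_1$ and using the continuity of $V$, we find $\nabla_ze=V$. In particular, the matrix $E=\nabla_zV$ is symmetric wherever $V$ is differentiable.

We claim that for some $\sigma>0$ one has $E\succeq\sigma I$ at all such points near the origin. By (3.1), for any $a\in\mathbb R^n$ the function

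$$(x,u,v)\mapsto\langle a,V(u,x+v/r)-v\rangle$$

vanishes on $G$ near the origin. Hence its gradient

$$(Ea,\ \nabla_uV^*a,\ -(I-E/r)a) \tag{4.2}$$

is a regular normal to $G$ at $(P(u,z),u,V(u,z))$ whenever $V$ is differentiable at $(u,z)$.

Suppose the claim fails. The Jacobians of $V$ are bounded, so along some sequence of such points tending to the origin there are unit eigenvectors $a^\nu\to a$ of $E$, with eigenvalues tending to some $\mu\le0$, for which (4.2) converges. In the limit $(\mu a,u')\in H_0((1-\mu/r)a)$ for some $u'$. This contradicts (4.1), with $v'=(1-\mu/r)a\ne0$ and $\lambda=r\mu/(r-\mu)\in(-r,0]$.

By Rademacher's theorem the bound $E\succeq\sigma I$ holds almost everywhere near the origin. It therefore holds everywhere, on a smaller neighborhood, for mollifications of $V$. Passing to the limit, we obtain $\tau>0$ such that $V(u,\cdot)$ is $\sigma$-strongly monotone on $\mathbb B(0,\tau)$ for $|u|\le\tau$. Equivalently, $e(u,\cdot)$ is $\sigma$-strongly convex on that ball.

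Lemma 4.2 gives a Lipschitz continuous solution $z=z(u,v)$ of $V(u,z)=v$ with $z(0,0)=0$. Let $x=z-v/r=P(u,z)$. Fix $\delta<\min\{\rho,\tau\}$, and take $(u,v)$ so small that $|x|\le\delta$, $|u|\le\tau$ and $\delta+|v|/r\le\tau$. For $|\xi|\le\delta$,

$$\begin{aligned}
f(\xi,u)+|v|^2/2r&\ge e(u,\xi+v/r)\\
&\ge e(u,z)+\langle v,\xi-x\rangle+\tfrac\sigma2|\xi-x|^2\\
&=f(x,u)+|v|^2/2r+\langle v,\xi-x\rangle+\tfrac\sigma2|\xi-x|^2 .
\end{aligned}$$

Thus $M_\delta(u,v)=\{x\}$ and $m_\delta(u,v)=e(u,z)-|v|^2/2r-\langle v,x\rangle$. Both conclusions follow. $\square$

**Proposition 4.4** (from solutions to coderivatives). *Suppose that $M_\delta$ is single-valued and Lipschitz continuous around the origin with $M_\delta(0,0)=0$, and that $m_\delta$ is continuous at the origin. Then $G$ coincides near the origin with $\{(x,u,v)\mid x=M_\delta(u,v)\}$, and* (a), (b) *and* (2.2) *hold with $H_0$ in place of $H$. If $m_\delta$ is Lipschitz continuous around the origin, so is $e$.*

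**Proof.** Write $X=M_\delta$, and let $\kappa>0$ be a local Lipschitz constant. The mapping $X(u,\cdot)$ is a continuous selection of subgradients of the convex function $-m_\delta(u,\cdot)$, so it is the gradient of that function. In particular $X(u,v)+v/r$ is strongly monotone in $v$. By Lemma 4.2 the equation

$$X(u,v)+v/r=z$$

has a Lipschitz continuous solution $v=v(u,z)$ near the origin with $v(0,0)=0$. By strong monotonicity it is the only small solution.

For this $v$ let $x=X(u,v)$. Optimality of $x$ and the relation $v=r(z-x)$ give

$$f(\xi,u)+\tfrac r2|\xi-z|^2\ge f(x,u)+\tfrac r2|x-z|^2+\tfrac r2|\xi-x|^2\quad\text{for }|\xi|\le\delta. \tag{4.3}$$

For small $(u,z)$ we have $|x|\le\rho$, and hence

$$e(u,z)\le m_\delta(u,v)+\langle v,x\rangle+|v|^2/2r. \tag{4.4}$$

The right side tends to $0$ with $(u,z)$. By Lemma 3.1(i), the nonempty set $P(u,z)$ lies in $\mathbb B(0,\delta)$ for small $(u,z)$. Then (4.3) yields $P(u,z)=\{x\}$ and equality in (4.4). This proves the assertion about $e$ and, through (3.1), the description of $G$.

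That description means that

$$(x',u')\in H_0(v')\iff(u',-v')\in D^*X(0,0)(-x'). \tag{4.5}$$

Now (F2) gives (b) and (2.2). By (F3), relation (4.5) also implies $v'=B^*x'$, where $B$ is a convex combination of limits of matrices $\nabla_vX$. These are Hessians of convex functions, so $B$ is symmetric with $0\preceq B\preceq\kappa I$. Hence $\langle x',v'\rangle\ge|v'|^2/\kappa$, which gives (a). $\square$

## 5. Proofs of the Main Results

**Proof of Theorem 2.2.** Conditions (a) and (b) imply (c): if $(\lambda v',u')\in H(v')$ with $\lambda\le0$, then (a) forces $v'=0$, and then (b) forces $u'=0$.

Assume (c). Its case $\lambda=-r$ and Proposition 3.3 show that, around the origin, $P$ is single-valued and $P$ and $e$ are Lipschitz continuous. Then $H=H_0$ by Lemma 4.1, so (c) implies (4.1). Proposition 4.3 gives full stability.

Assume finally that $\bar x$ is fully stable. Proposition 4.4 shows that $e$ is Lipschitz continuous around the origin, so again $H=H_0$. The same proposition gives (a), (b), (2.2) and the description of $G$. The right side of (4.5) does not involve $(r,\rho)$, so $H$ is independent of that pair. $\square$

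**Proof of Corollary 2.3.** The pair $(r,\rho)$ is admissible, and near the origin

$$\operatorname{gph}T_\varepsilon\subset G\subset\operatorname{gph}\partial_xf. \tag{5.1}$$

The first inclusion is prox-regularity. The second holds because (2.1) makes $v$ a regular subgradient when $|x|<\rho$. Under continuous prox-regularity the three sets agree near the origin.

For (i) we use [1; Proposition 3.5]: if $\mathcal Q$ holds and $M_\delta(\bar u,\bar v)=\{\bar x\}$, then $m_\delta$ is Lipschitz continuous around $(\bar u,\bar v)$. Apply this with $\delta=\rho$ to $f(x,u)+\frac r2|x|^2$, which has the same horizon subgradients as $f$. Its optimal value at $(u,rz)$ is $e(u,z)-\frac r2|z|^2$, so $e$ is Lipschitz continuous around the origin. Lemma 4.1 gives $H=H_0$. Lemma 3.1(i) gives $f(x,u)\le\varepsilon$ on $G$ near the origin, so the first inclusion in (5.1) is locally an equality.

In (ii), $f$ is continuous relative to its domain, so the prox-regularity is continuous. Lemma 4.1 again gives $H=H_0$. $\square$

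**Proof of Theorem 2.4.** Choose $(r,\rho)$ as in Corollary 2.3. Then $G=\operatorname{gph}\partial_xf$ near the origin, and $f(x,u)\to0$ as $(x,u,v)\to0$ in $G$.

Suppose $\bar H$ satisfies (a) and (b). Then $(-rv',u')\in\bar H(v')$ only for $(u',v')=(0,0)$. Under the substitution $v=r(z-x)$, as in (3.2), this is criterion (F2) for $\bar P$. By Proposition 3.4, $P$ is single-valued and Lipschitz continuous around the origin. Hence $G$ is locally closed and $\bar H=H_0$. Since (a) implies (4.1), Proposition 4.3 gives the required properties of $M_\delta$.

Conversely, suppose $M_\delta$ has those properties. Then $(M_\delta(u,v),u,v)\in\operatorname{gph}\partial_xf$ for small $(u,v)$, so $f(M_\delta(u,v),u)\to0$ and $m_\delta$ is continuous at the origin. By Proposition 4.4, $G$ is locally closed and $\bar H=H_0$ satisfies (a) and (b). $\square$

**Proof of Theorem 2.5.** We argue directly. Move the first-order Taylor polynomial of $f_0$ into $g$. This changes $\ell$ and $p$ only by a linear function of $u$. We then have $f_0(0,0)=g(0,0)=0$, $\nabla f_0(0,0)=0$ and $\ell=dg$. Let $q$ be the quadratic part of $f_0$ at the origin.

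A finite union of polyhedra agrees near each of its points with its translated tangent cone. Together with lower semicontinuity, this shows that $\ell$ is proper, lsc and positively homogeneous, and that for some $\varepsilon>0$,

$$\min\{g,\varepsilon\}=\min\{\ell,\varepsilon\}\quad\text{near the origin}. \tag{5.2}$$

*Necessity.* Let $\kappa>0$ be a local Lipschitz constant for $M_\delta$ and $m_\delta$, and put $x_t=M_\delta(tu,tv)/t$. By the Arzelà–Ascoli theorem there is a sequence $t\searrow0$ along which $x_t\to S(u,v)$ for all $(u,v)$, where $S$ is $\kappa$-Lipschitz.

Since $m_\delta(tu,tv)\to0$, (5.2) gives $g(tx_t,tu)=t\ell(x_t,u)$ for small $t$. Likewise $g(t\xi,tu)=t\ell(\xi,u)$ for small $t$ whenever $\ell(\xi,u)<\infty$. For such $\xi$, optimality yields

$$t^{-1}\ell(x_t,u)+q(x_t,u)-\langle v,x_t\rangle\le t^{-1}\ell(\xi,u)+q(\xi,u)-\langle v,\xi\rangle+o(1). \tag{5.3}$$

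Multiplying by $t$ and passing to the limit gives $\ell(x_t,u)\to p(u)$ and $S(u,v)\in K(u)$. In particular $p(u)=\lim m_\delta(tu,0)/t$ is finite and Lipschitz continuous.

Next take $\xi\in K(u)$ in (5.3). Since $\ell(x_t,u)\ge\ell(\xi,u)$, we find that $S(u,v)$ minimizes $\varphi-\langle v,\cdot\rangle$, where $\varphi=q(\cdot,u)+\iota_{K(u)}$. The conjugate $\varphi^*$ is thus finite, and $S(u,\cdot)$ is a continuous selection of its subgradients. Hence $\nabla\varphi^*=S(u,\cdot)$. This gradient is $\kappa$-Lipschitz, so $\varphi^{**}$ is strongly convex [14; 12.60].

If $v\in\partial\varphi^{**}(x)$, then $x=S(u,v)$ and therefore $\varphi(x)=\langle v,x\rangle-\varphi^*(v)=\varphi^{**}(x)$. So $\varphi=\varphi^{**}$ on the relative interior of $\operatorname{dom}\varphi^{**}$. Since $\varphi$ is lsc and $\varphi\ge\varphi^{**}$, limits along segments give equality everywhere. Thus $\varphi$ is strongly convex, which yields the convexity of $K(u)$ and (ii).

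Finally, each $x\in K(u)$ has $v=\nabla_xq(x,u)\in\partial\varphi(x)$, so $x=S(u,v)$. The point $S(u_1,v)\in K(u_1)$ lies within $\kappa|u_1-u|$ of $x$. Hence $K$ is Lipschitz continuous.

*Sufficiency.* The epigraph of $p$ is a projection of that of $\ell$, so it is a finite union of polyhedral cones. The same is true of the hypograph of $p$, which by continuity is the closure of the complement of the epigraph. Hence

$$\{(x,u,\alpha,\beta)\mid\alpha\ge\ell(x,u),\ \beta\le p(u)\}$$

is a finite union of polyhedral cones $D_i$. The sets $D_i\cap\{\alpha\le\beta\}$ project onto polyhedral cones $Q_i$ whose union is $\{(x,u)\mid x\in K(u)\}$. By Hoffman's bound [17], the distance from a point of $D_i$ to $D_i\cap\{\alpha\le\beta\}$ is at most a fixed multiple of $\alpha-\beta$. Since $K$ is Lipschitz continuous, there is consequently $\gamma>0$ with

$$\ell(x,u)\ge p(u)+\gamma\operatorname{dist}(x,K(u))\quad\text{for all }(x,u). \tag{5.4}$$

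The convex set $K(u)$ has the same affine hull as one of the sections $Q_i(u)$. So only finitely many subspaces occur as the span of $K(u)-K(u)$. By (ii), there is $\sigma>0$ such that $f_0(\cdot,u)$ is $\sigma$-strongly convex on the part of $K(u)$ in a fixed ball around $0$, for all small $u$.

The projection $\pi(u,z)$ of $z$ on $K(u)$ is continuous by (i). It is also the projection of $z$ on some $Q_i(u)$, hence on the affine set defined by the constraints active there. Being a continuous selection from finitely many linear mappings, $\pi$ is Lipschitz continuous. Homogeneity gives $p(0)=0$, so $\pi(0,0)=0$.

Write $\psi=f_0(\cdot,u)-\langle v,\cdot\rangle$. Choose $\delta$ so that for small $(u,v)$ the following hold on $\mathbb B(0,2\delta)$: equation (5.2), the strong convexity just noted, $|\nabla\psi|\le\gamma/2$, and $|\psi|<\varepsilon/3$. Let $X(u,v)$ be the unique minimizer of $\psi$ on $K(u)\cap\mathbb B(0,2\delta)$. Strong convexity gives

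$$\sigma|X(u,v)-\pi(u,0)|\le|\nabla\psi(\pi(u,0))|,$$

so $X(0,0)=0$ and $X(u,v)\to0$ with $(u,v)$. Take $(u,v)$ so small that $|X(u,v)|<\delta$, $|\pi(u,0)|<\delta$ and $|p(u)|<\varepsilon/3$.

The objective of $\mathcal P(u,v)$ has the value $\psi(X(u,v))+p(u)<2\varepsilon/3$ at $X(u,v)$. Let $|\xi|\le\delta$. If $g(\xi,u)\ge\varepsilon$, the value at $\xi$ exceeds $2\varepsilon/3$. Otherwise, by (5.2) and (5.4), it is at least

$$\psi(\pi(u,\xi))+p(u)+\tfrac\gamma2|\xi-\pi(u,\xi)|,$$

where $|\pi(u,\xi)|\le2\delta$. Thus $M_\delta=X$ and $m_\delta=\psi(X)+p$ near the origin. It remains to show that $X$ is Lipschitz continuous.

Let $x=X(u,v)$ and $z=x+v-\nabla_xf_0(x,u)$. Optimality gives $x=\pi(u,z)$. For another small pair $(u_1,v_1)$, put

$$\tilde x=\pi(u_1,z),\qquad \tilde v=z-\tilde x+\nabla_xf_0(\tilde x,u_1).$$

Then $|\tilde x-x|+|\tilde v-v|\le c|u_1-u|$ for a fixed $c$, and $\tilde v-\nabla_xf_0(\tilde x,u_1)$ is normal to $K(u_1)$ at $\tilde x$. Strong convexity gives $\sigma|X(u_1,v_1)-\tilde x|\le|v_1-\tilde v|$. These two estimates prove the claim. $\square$

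**Proof of Proposition 2.6.** Suppose $f$ is regular at the origin and $\bar x$ is fully stable. Put $\mu(u)=m_\delta(u,0)$ and $x(u)=M_\delta(u,0)$, and let $Y=\{y\mid(0,y)\in\partial f(0,0)\}$.

For $|x|\le\delta$ we have $f(x,u)\ge\mu(u)$, with equality at $x(u)$. Hence a regular subgradient $y$ of $\mu$ at a small $u$ gives a regular subgradient $(0,y)$ of $f$ at $(x(u),u)$. In the limit $\partial\mu(0)\subset Y$. Since $\mu$ is Lipschitz continuous, $Y$ is nonempty.

By regularity, every $y\in Y$ satisfies

$$\mu(u)=f(x(u),u)\ge\langle y,u\rangle+o(|u|),$$

so $Y$ is bounded. Regularity also makes $\partial^\infty f(0,0)$ the recession cone of the closed convex set $\partial f(0,0)$ [14; 8.11]. Any $(0,y)\in\partial^\infty f(0,0)$ therefore gives a recession direction $y$ of $Y$, and $y=0$. This is $\mathcal Q$.

For the second assertion take the function in (1.2). It has $M_\delta=0$ and $m_\delta=0$ when $|v|<1$, so $0$ is fully stable. At $(t,0)$ with $t>0$, every vector $(1,s)$ with $s\ge0$ is a regular subgradient. Hence $(0,1)\in\partial^\infty f(0,0)$, and $\mathcal Q$ fails.

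To check prox-regularity, note that a regular subgradient $(v,y)$ has $v=1$ at points with $x>0$. It has $y=0$ at points with $x=0$, because $f(0,\cdot)\equiv0$. So any $(v,y)\in\partial f(x,u)$ with $|v|<1$ has $x=0$ and $y=0$, and it satisfies the global subgradient inequality $f(x_1,u_1)\ge vx_1$. Thus $f$ is prox-regular at the origin for $(0,0)$, its only subgradient there of the form $(0,y)$. It is subdifferentially continuous because it is continuous relative to its domain. $\square$

Condition (c) involves the whole interval $-r\le\lambda\le0$. Whether $\lambda=0$ alone suffices at a local minimizer is, for continuously prox-regular functions without parameters, a conjecture of Drusvyatskiy, Mordukhovich and Nghia [15]. Ouyang and Milzarek [16] have proved it for definable functions. It is not settled here.
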